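# Distribution-Free Near-Optimal Play in a Large, Slowly Changing Social Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a single strategy for the Cultaptation social learning game that plays near-optimally without knowing the utility distributions or its opponent, provided that change and death are sufficiently rare and the population is sufficiently large. The strategy innovates at most once in its life and learns all other moves by copying.

If a fixed fraction of newborns use it, then over a very long range of birth rounds it earns a $1-o(1)$ fraction of the expected per-round utility of any rival born alongside it, even a rival that sees every current utility. The distributions may be heavy-tailed and time-varying, with a small additive loss if their means vary. If utilities lie in a fixed positive range, the strategy also holds an expected $1/2-o(1)$ of the population against every opponent, under selection and mutation. We show that the loss in utility is optimal up to logarithms when change and death are equally likely, and that a strategy which never copies cannot guarantee more than $2/3+o(1)$ of the optimum.

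**Keywords**: Evolutionary Games, Social Learning, Cultaptation, Imitation, Distribution-Free Strategies

## Introduction

An animal deciding whether to copy or to experiment rarely knows the statistics of its world. It cannot tell whether a much better behavior is common, rare, or absent, or whether its neighbors are worth watching. Can one way of learning serve it well in all of these cases?

The Social Learning Strategies Tournament (Rendell et al. 2010) turned this question into a game. Carr, Raboin, Parker, and Nau (2009) showed how to compute near-optimal strategies for it. Their algorithm takes exponential time, and must be told both the utility distributions and the distribution of what will be observed. They end by asking whether some strategy is versatile enough to be used without this information.

This paper answers their question for large, slowly changing games. Let $c$ bound the probability that a utility changes in a round, and let $d$ be the probability of death. Let $N$ be the number of agents, and suppose each newborn receives our strategy with probability at least $x$, for a fixed $x>0$. Mutation guarantees this in the game. We make four contributions.

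First, we give a strategy $S^*$ that takes constant time per round and depends only on $d$ and the bound $c$.

Second, we show that $S^*$ earns a $1-O(\sqrt{c+d}\,\ln^2(1/d))$ fraction of the expected per-round utility of any rival born in the same round (Theorem 1). This requires $N\ge(xd)^{-15}$ and a birth round between about $4\ln(1/d)/d$ and $e^{\sqrt N}$. The bound does not depend on the number of moves, the range of the utilities, or the behavior of the other agents. If the means of the distributions vary over time, there is also a small additive loss.

Third, we analyze the full evolutionary process, with utilities in a fixed positive range. Against every opponent, the long-run expected share of $S^*$ is at least $1/2-O(\sqrt{c+d+1/N})$, up to logarithms (Theorem 2). No strategy can guarantee more than $1/2$, so $S^*$ is asymptotically a minimax strategy for the game.

Fourth, we show that this versatility depends on social learning. A strategy that never copies, or whose neighbors only exploit their first innovation, cannot guarantee more than $2/3+o(1)$ of the optimum as $d\to0$ (Proposition 1). The square root in Theorem 1 cannot be improved when $c=d$ (Proposition 2).

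## Definitions

We use the rules as described by Carr et al. (2009). There are $N$ agents and $m$ exploitable moves, each with a nonnegative utility. Agents are born knowing no moves. In every round, each agent does one of three things:

- *Innovate* ($Inv$): learn a uniformly random unknown move and its current utility.
- *Observe* ($Obs$): learn the move exploited, and the utility collected, by a uniformly random agent among the other agents that exploited in the previous round. If there are none, nothing is learned.
- *Exploit*: collect the current utility of a known move.

Only exploiting pays. An agent's *per-round utility* ($PRU$) is the total it has collected divided by its age.

Between rounds, each agent dies with probability $d$ and is replaced. In a *tournament* between two strategies, the newborn is a mutant with probability $2x$, and then receives either strategy with equal probability. Otherwise it inherits the strategy of an agent from the round just played. That parent is chosen with probability proportional to $PRU$, or uniformly if every $PRU$ is zero. The original tournament has $x=0.01$.

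**Example 1.** *The strategy I1 of Carr et al. innovates in its first round and exploits the result thereafter. It is optimal when all moves have the same utility. It is poor when a few moves are worth far more than the rest. An agent that has seen only ordinary moves cannot tell these two worlds apart.*

## Formal Model

| | |
|---|---|
| $N$, $m$ | Numbers of agents and of moves. |
| $c$, $d$, $\delta$ | Bound on the probability of change; probability of death; $\delta=c+d$. |
| $x$ | Probability that a newborn is marked. |
| $\eta$, $k$ | Observation rate and memory length of $S^*$. |
| $u_t(a)$ | Utility of move $a$ in round $t$. |
| $Y_i(t)$ | Utility collected by agent $i$ in round $t$. |
| $w_r$ | Weight of age $r$ in expected per-round utility. |

Figure 1: Notation. Constants hidden by $O(\cdot)$ are absolute from here on, unless stated otherwise.

**Utilities.** Moves evolve independently. The utility $u_1(a)$ is drawn from $\pi_1$. At the start of round $t\ge2$, it is redrawn from $\pi_t$ with probability $c_t\le c$. The sequences $\pi_t$ and $c_t$ are arbitrary, except that the supremum $\mu$ of the means of the $\pi_t$ is finite.

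**Random Choices.** Agents occupy $N$ slots. For every slot and round we draw the following variables, independently of one another and of the utilities:

- a birth indicator (probability $d$) and a mark (probability $x$);
- an observe coin (probability $\eta$), a return coin (probability $d$), and a lag uniform in $\{1,\dots,k\}$, all for use by $S^*$;
- a uniform ordering of the moves, of which $Inv$ returns the first unknown one;
- a uniform ordering of the slots, of which $Obs$ watches the first eligible one;
- an auxiliary variable for any other randomization.

We write $\mathcal F_t$ for the utilities and variables of rounds $1,\dots,t$.

**Strategies.** An *ordinary* strategy uses only the agent's own history and randomness. An *informed* strategy may also use $\mathcal F_{t-1}$ and all the current utilities $u_t$, though it too can exploit only moves it has learned.

A newborn whose mark is on is *marked*, and uses $S^*$. Other newborns receive informed strategies, possibly $S^*$, by any rule based on $\mathcal F_{t-1}$ and their auxiliary variable. The agents of round 1 are unmarked and have arbitrary strategies. This model includes every tournament between $S^*$ and an opponent, where a mark means a mutation to $S^*$.

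**Expected Per-Round Utility.** Let $g_r$ be the expected utility that an agent collects at age $r$, given that it lives that long. We use the $EPU$ of Carr et al., multiplied by $d$:

$$U=\sum_{j\ge1}\frac{d(1-d)^{j-1}}{j}\sum_{r\le j}g_r=\sum_{r\ge1}w_rg_r,\qquad w_r=\sum_{j\ge r}\frac{d(1-d)^{j-1}}{j}.$$

Directly from the definition,

$$\sum_r w_r=1,\qquad w_{r+1}\le(1-d)w_r,\qquad w_r\le\frac{(1-d)^{r-1}}r,\qquad w_1=\frac{d\ln(1/d)}{1-d}.\tag{1}$$

To compare two strategies, we give them to agents 1 and 2, born in slots 1 and 2 in the same round $b$ and given a common lifespan. Formally, we switch off later births in these two slots, and account for death through the weights $w_r$. Their scores are $U_1$ and $U_2$.

**Problem Specification.** We seek one ordinary strategy, independent of the distributions and of the opponent, with two properties. When agent 1 uses it, $U_1$ should be nearly as large as $U_2$. In a tournament, it should hold nearly half of the population, or more.

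## A Versatile Strategy

### Algorithm

The strategy $S^*$ keeps a *current move* $a$ and a *record* $y$ of that move's last known utility. It has a parameter $\eta\in(0,1)$, and we set $k=\lceil4\ln(1/d)/d\rceil$. The choice $\eta=\sqrt\delta$ gives the rates in the introduction.

**Algorithm 1** One round of $S^*$.

```
if the observe coin is on then
    Obs
    if it shows a move a' with utility y', and either
       there is no current move or y' > y, then (a, y) = (a', y')
else if there is no current move then
    Inv, and let (a, y) be the result
else
    if the return coin is on, with lag j, and an Inv or Obs
       made j rounds ago showed a move a', then a = a'
    exploit a, and let y be the utility collected
end if
```

Most of the time the agent exploits, and it occasionally imitates someone who did better. About once per lifetime it returns to a move it saw earlier. Across a large population, these returns detect old moves that have become valuable.

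### Running Time Analysis

The agent stores the results of its last $k$ rounds in a circular buffer. Each round takes a constant number of operations, including at most one comparison of utilities.

### Keeping a Good Move

Since $S^*$ only compares utilities, we can study one level $v>0$ at a time and then integrate over $v$. An agent using $S^*$ is *good* in round $t$ if, at the end of that round, $y\ge v$ and $u_t(a)\ge v$.

Consider an agent using $S^*$ that is alive in rounds $s-1$ and $s$. It has a *mishap* in round $s$ if its return coin is on, if its current move is redrawn, or if the move that $Obs$ would show it is redrawn.

**Lemma 1.** *Given $\mathcal F_{s-1}$ and all birth indicators, marks, observe coins, and slot orderings, a mishap in round $s$ has probability at most $2\delta$. An agent that is good in round $s-1$ and has no mishap is good in round $s$. If its observe coin is also off, it collects at least $v$.*

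*Proof.* The conditioning determines the two moves in question, so the probability is at most $d+2c$. Without a mishap, the agent either keeps an unchanged move or switches to an unchanged move whose utility exceeds its record. □

## Analysis of *EPU*

In this section agent 1 uses $S^*$, and agent 2 uses any informed strategy. We first show that agent 2 is hardly more likely to find a valuable move than a random sample of the population is. We then show that the sample's discoveries reach agent 1 quickly, and finally that the delay costs little. The main estimates are multiplicative, because a heavy-tailed distribution may put most of its value on very unlikely events.

Put

$$\lambda=\ln\frac1{xd},\qquad \epsilon_1=\eta+\frac{\delta\lambda^2}{x\eta}.$$

Throughout the section we assume that $d\le\eta$, that $N\ge(xd)^{-15}$, and that $k<b\le e^{\sqrt N}$. In the lemmas we also assume that $\epsilon_1$ is below a small absolute constant, so $d$ is small too. Define

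$$M=\Big\lceil\frac{2k^2}{xd^9}\Big\rceil,\qquad K=kM,\qquad L=2\Big\lceil\frac{224\lambda}{x\eta}\Big\rceil .$$

Then

$$d^5\le(1-d)^k\le d^4,\qquad K\le(xd)^{-13}\le xN/8,\qquad \delta L\lambda=O(\epsilon_1).\tag{2}$$

Fix a level $v$ and an age $r$, and let $t=b+r-1$. Put

$$\Gamma=\{a:u_t(a)\ge v\},\qquad \gamma=|\Gamma|/m,\qquad p_t=\mathbb E\gamma .$$

Given all the utilities and the past, an innovation by an agent that knows $n<m$ moves lands in $\Gamma$ with probability at most

$$\frac{|\Gamma|}{m-n}\le(n+1)\gamma.\tag{3}$$

Let $V$ be the set of slots in $\{3,\dots,N\}$ whose occupant in round $t$ is marked and lives through round $t+L$. Let $V^+\subseteq V$ consist of those whose occupant is good in round $t$. Let $J$ be an independent, uniformly random $K$-subset of $\{3,\dots,N\}$, and let $Q$ be the event that $J$ meets $V^+$.

### Matching the Rival's Discoveries

For $\max(b,t-k)\le s<t$, let $A_s$ be the event that at least one of the following holds in round $s$:

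- $Obs$ would show agent 2 a move of $\Gamma$;
- agent 2 has age at most $k$, and $Inv$ would give it a move of $\Gamma$.

These events refer to the agent's orderings, whichever action it actually takes. Let $A=\bigcup_sA_s$.

**Lemma 2.** $\Pr(A)\le(1+d)\Pr(Q)$.

*Proof.* Condition on $J$ and on all the utilities. Split $J$ into groups $J_{t-k},\dots,J_{t-1}$ of size $M$. A slot of $J_s$ *succeeds* if all of the following hold:

1. A marked agent is born there in round $s$ and learns a move of $\Gamma$ in that round.
2. The agent lives through round $t+L$.
3. In round $t$ its observe coin is off, its return coin is on, and its lag is $t-s$.

Such an agent exploits a move of $\Gamma$ in round $t$, so its slot is in $V^+$. Let $Q_s$ be the event that some slot of $J_s$ succeeds. Then $Q_s\subseteq Q$.

Now fix $s$ with $\max(b,t-k)\le s<t$. Condition also on $\mathcal F_{s-1}$ and on all variables, past and future, of the slots in earlier groups. This determines every earlier $Q_{s'}$. The event $A_s$ and the successes in $J_s$ depend on disjoint sets of unrevealed variables, so they are conditionally independent.

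Let $q$ be the fraction of the exploits of round $s-1$ that lie in $\Gamma$, with $q=0$ if there were none. Each slot of $J_s$ succeeds with probability

$$\sigma=xd\,\big(\eta q+(1-\eta)\gamma\big)\,(1-d)^{t+L-s}\,\frac{(1-\eta)d}{k}\ \ge\ \frac{xd^8(q+\gamma)}{2k}.$$

Hence

$$M\sigma\ge k(q+\gamma)/d.\tag{4}$$

Agent 2 cannot observe itself, which at most doubles $q$. By (3) and (4), the conditional probability of $A_s$ is at most $2q+k\gamma\le dM\sigma$. So, conditionally,

$$\Pr(A_s\setminus Q_s)\le dM\sigma(1-\sigma)^M\le d\,\Pr(Q_s).$$

Multiply by the indicator that no earlier $Q_{s'}$ occurs, take expectations, and sum over $s$. This gives $\Pr(A\setminus\bigcup_sQ_s)\le d\Pr(\bigcup_sQ_s)$, and the lemma follows. □

### Relaying a Discovery

Let $B$ be the event $|V|<xN/2$, and let $f_r$ be the probability that agent 1 is good in round $t+L$.

**Lemma 3.** $f_r\ge(1-3\delta L)\Pr(Q\setminus B)$.

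*Proof.* Condition on $\mathcal F_t$ and on all birth indicators and marks. This determines $V$ and $V^+$. Suppose that $B$ fails.

Divide rounds $t+1,\dots,t+L$ into consecutive pairs. For distinct $i\in V$ and $j\in V\cup\{1\}$, the pair $(s,s+1)$ contains a *link* from $i$ to $j$ if:

- both observe coins are off in round $s$; and
- in round $s+1$, the observe coin of $j$ is on and $i$ is first in its slot ordering.

Let $W_0=\{1\}$. Obtain $W_n$ by adding to $W_{n-1}$ every slot with a link into $W_{n-1}$ in the $n$th pair from the end.

*The sets grow quickly.* Suppose $Z=|W_{n-1}|\le K$, and examine the members $j$ of $W_{n-1}$ in turn. For each, reveal its two observe coins and the first slot $i$ of its ordering. If $i$ lies in $V\setminus W_{n-1}$ and has not yet been drawn in this pair, also reveal the first observe coin of $i$.

Whatever was revealed before, $j$ supplies a new member in this way with probability at least

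$$(1-\eta)^2\eta\,\frac{|V|-2K}{N}\ge\frac{x\eta}8 .$$

Since $1/(1+z)\le1-z/2$ on $[0,1]$, the conditional expectation of $1/|W_n|$ is at most $(1-x\eta/16)/Z$. Iterating this bound for $\mathbf 1\{|W_n|\le K\}/|W_n|$ gives

$$\Pr(|W_{L/2}|\le K)\le Ke^{-x\eta L/32}\le K(xd)^{14}\le d .$$

The law of $W=W_{L/2}\setminus\{1\}$ is invariant under permutations of $V$. A uniform subset of $V$ of size at least $K$ is at least as likely to meet $V^+$ as $J$ is. So $W$ meets $V^+$ with probability at least $1-d$ times the conditional probability of $Q$.

*One chain suffices.* Condition also on all observe coins and slot orderings. If $W$ meets $V^+$, choose by a fixed rule a chain of links, in successively later pairs, from a member of $V^+$ to agent 1.

Consider a link from $i$ to $j$ in $(s,s+1)$, with $i$ good in round $s-1$. If $i$ has no mishap in round $s$, it collects at least $v$. Agent $j$ exploits or innovates in round $s$, so its record is then accurate. In round $s+1$ it observes $i$, and keeps whichever of the two moves had the larger utility in round $s$. If $j$ has no mishap in round $s+1$, it is therefore good.

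Between links, the most recent agent on the chain stays good unless it has a mishap. Thus we need to exclude just one specified mishap per round. By Lemma 1, this fails with probability at most $2\delta L$. Finally, $(1-d)(1-2\delta L)\ge1-3\delta L$. □

It remains to account for $B$. Slots belong to $V$ independently, each with probability $x(1-(1-d)^{t-1})(1-d)^L$. Since $t>k$, we have $\mathbb E|V|\ge0.9xN$, and Chernoff's bound gives $\Pr(B)\le e^{-xN/12}$.

If $Q$ occurs, then one of at most $Nt$ innovations landed in $\Gamma$. Apply (3) conditionally on the utilities, births, and marks. As $B$ is independent of the utilities, we get $\Pr(Q\cap B)\le Nt^2p_t\Pr(B)$. With Lemmas 2 and 3, this yields

$$\Pr(A)\le(1+O(\delta L))f_r+2Nt^2e^{-xN/12}p_t.\tag{5}$$

### The Cost of Delay

Agent 1 obtains its move about $L$ rounds late. The weights $w_r$ are largest early in life, so we must check that this delay is harmless.

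**Lemma 4.** *Let $\ell=L+1$. Then $\sum_rw_{r+\ell}f_r\ge(1-O(\delta L\lambda))\sum_rw_rf_r$.*

*Proof.* Let $\bar f_j=\frac1j\sum_{r\le j}f_r$ and $G_j=d(1-d)^{j-1}\bar f_j$. Put $G=\sum_jG_j=\sum_rw_rf_r$.

Lemma 1 gives $f_{r+1}\ge(1-2\delta)f_r$. Hence $f_{j+1}\ge(1-2\delta j)\bar f_j$, and so $\bar f_{j+1}\ge(1-2\delta)\bar f_j$. It follows that $G_{j+1}\ge(1-3\delta)G_j$, and summing a geometric series gives $G_j\le3\delta G$.

Splitting the sum at $j=1/\delta$, we obtain $\sum_jG_j/j=O(\delta\ln(1/\delta))G$. The lemma now follows from

$$\sum_rw_{r+\ell}f_r=(1-d)^\ell\sum_j\frac{j}{j+\ell}G_j\ge(1-d\ell)\Big(G-\ell\sum_j\frac{G_j}j\Big).\qquad□$$

By Lemma 1, agent 1 collects at least $v$ at age $r+\ell$ with probability at least $(1-\eta-2\delta)f_r$. Therefore

$$\sum_rw_r\Pr\big(Y_1(b+r-1)\ge v\big)\ge(1-O(\epsilon_1))\sum_rw_rf_r.\tag{6}$$

### Bounding the Rival's *EPU*

We can now compare the two agents.

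**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<x\le1$, $0<d\le\eta$, $N\ge(xd)^{-15}$, and $k<b\le e^{\sqrt N}$. Let agent 1 use $S^*$. For every $m$, all distributions $\pi_t$ with $\mu<\infty$, all $c_t\le c$, and all informed strategies of agent 2 and the other unmarked agents,*

$$U_1\ge(1-C\epsilon_1)\,U_2-d\mu,\qquad\text{where }\ \epsilon_1=\eta+\frac{(c+d)\ln^2(1/(xd))}{x\eta}.$$

*If the $\pi_t$ all have the same mean, the term $d\mu$ can be omitted.*

*Proof.* By taking $C$ large, we may assume that $\epsilon_1$ is small. Let $z_r$ be the probability that agent 2 knows a move of $\Gamma$ at the start of round $t=b+r-1$. Then $\Pr(Y_2(t)\ge v)\le z_r$.

For $r\le k$ we have $z_r\le\Pr(A)$. For $r>k$, a known move of $\Gamma$ that is not accounted for by $A$ falls under one of three cases:

1. It was innovated at an age above $k$. By (3), this has probability at most $r^2p_t$.
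2. It was known at the start of round $t-k$, and was not redrawn in rounds $t-k+1,\dots,t$. This has probability at most $z_{r-k}$.
3. It was known then, and was redrawn in those rounds. For a fixed move, being so redrawn and ending in $\Gamma$ is independent of $\mathcal F_{t-k}$, and has probability at most $p_t$. So this case has probability at most $rp_t$.

Combine these bounds with (5), and sum using $w_{r+k}\le d^4w_r$. We obtain

$$(1-d^4)\sum_rw_rz_r\le(1+O(\delta L))\sum_rw_rf_r+\sum_rw_r\zeta_r\,p_{b+r-1},\tag{7}$$

where $\zeta_r=2r^2\mathbf 1\{r>k\}+2N(b+r)^2e^{-xN/12}$. By (1) and (2),

$$\sum_rw_r\zeta_r\le2d^4\Big(\frac kd+\frac1{d^2}\Big)+\frac{8Nb^2}{d^2}e^{-xN/12}\le d .$$

The last step uses $xN\ge N^{14/15}$, $b\le e^{\sqrt N}$, $N\ge d^{-15}$, and the smallness of $d$.

Now combine (6) with (7) and integrate over $v$. Since $\int_0^\infty p_t\,dv\le\mu$, this gives the first claim.

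Suppose that all the means equal $\mu$. For $2\le r\le k$, the event $A$ occurs whenever an innovation by agent 2 in round $b$ would land in $\Gamma$. So $\Pr(A)\ge p_t$. Integrating (5) and (6) gives

$$U_1\ge(1-O(\epsilon_1))(1-w_1-d^4)\mu-d\mu\ge\mu/2 .$$

Thus $d\mu\le2dU_1$, and this term can be absorbed into $C$. □

The proof never needs anyone to observe agent 1 or agent 2. It therefore applies unchanged if both are hidden from observers. In a population otherwise made up of $S^*$, they then face an observation process that they cannot affect, as in the problem studied by Carr et al. (2009).

**Corollary 1.** *Under the hypotheses of Theorem 1 with $x=1$ and a constant mean, $S^*$ earns at least $1-C\epsilon_1$ times the $EPU$ of a best response to the observations that a population of $S^*$ generates.*

## Imitation Leads to Near-Optimal Play

A high $EPU$ does not by itself decide a tournament. Reproduction depends on ratios of realized utilities, and on the ages of the agents using each strategy. This section analyzes that process directly, and needs no relation between $N$ and $d$.

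We assume that all utilities lie in $[1,\kappa]$. Scaling has no effect on the game, so this is a bound on the ratio of the largest utility to the smallest. Put

$$\epsilon=\eta+\delta/\eta+N^{-1/2},\qquad \Lambda=\ln(1/\epsilon),$$

and suppose for now that $\epsilon\le1/10$. For a bounded sequence of random variables, write

$$\langle Z\rangle=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb EZ_t .$$

This average is subadditive, and is unchanged by shifts in time.

### Bounding Envy

Define the *envy* of agent $j$ in round $t$ by

$$e_j(t)=(1-Y_j(t))^++\frac1N\sum_i\big(Y_i(t)-Y_j(t)\big)^+ .$$

**Lemma 5.** *Given that a newborn uses $S^*$ and lives at least $r$ rounds, its expected total envy in those rounds is $O(\kappa/\eta+\kappa\epsilon r)$.*

*Proof.* Fix $v\in(0,\kappa]$, and let $q_t$ be the fraction of agents with $Y_i(t)\ge v$. Let $I_t$ indicate that our agent exploits in round $t$ and collects less than $v$.

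If $I_t=1$, the agent is not good in round $t$. Given $\mathcal F_t$, it becomes good in round $t+1$ with probability at least $\eta q_t(1-c)$.

The number of times it becomes good exceeds the number of times it ceases to be good by at most one. By Lemma 1, the latter number has expectation at most $2\delta r$. Counting the last round separately,

$$\sum_t\mathbb E[I_tq_t]\le1+\frac{1+2\delta r}{\eta(1-c)} .$$

The expected number of rounds in which the agent does not exploit is at most $1+\eta r$. Hence

$$\sum_t\mathbb E\big[q_t\mathbf 1\{Y_j(t)<v\}\big]=O(1/\eta+\epsilon r).$$

Integrating over $v$ bounds the second term of the envy. The first term is nonzero only in rounds without an exploit. □

Call a round *thin* if fewer than $xN/2$ agents are marked. By Chebyshev's inequality, a sufficiently late round is thin with probability $O(1/(xN))$.

Define a benchmark $\phi_t\in[1,\kappa]$ as follows. In a thin round, $\phi_t=1$. Otherwise, $\phi_t$ is the average of $\max(1,Y_j(t))$ over the marked agents. Put $H_t=\frac1N\sum_i(Y_i(t)-\phi_t)^+$. By convexity,

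$$(\phi_t-Y_j(t))^+\le\frac2x\,e_j(t),\qquad H_t\le\frac2{xN}\sum_{j\text{ marked}}e_j(t)+\kappa\mathbf 1\{t\text{ is thin}\}.\tag{8}$$

On average $dN$ agents are born per round, and each lives for $1/d$ rounds. The agents of round 1 contribute only a finite expected total of envy. Since $d/\eta\le\epsilon$, Lemma 5 and (8) give

$$\langle H\rangle=O(\kappa\epsilon/x).\tag{9}$$

So agents using $S^*$ earn nearly the benchmark or more, while the population as a whole barely exceeds it.

### Bounding Reproduction

Let $\beta_t$ be the probability, given $\mathcal F_t$, that an agent born in round $t+1$ uses $S^*$. Put

$$r_0=\lceil\epsilon/d\rceil,\qquad h=\lceil\Lambda/d\rceil,\qquad \alpha_r=d(1-d)^{r-1}.$$

Sums over $r$ below run from $r_0$ to $h$. We have $\sum_r\alpha_r\ge1-2\epsilon$ and $\sum_r1/r=O(\Lambda)$.

Fix $t>h$, and let $\Phi_r$ be the average of $\phi_{t-r+1},\dots,\phi_t$. Let $NP$ be the sum of all the $PRU$ values after round $t$, and let $NP^*$ be the same sum over the agents using $S^*$.

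**Lemma 6.** *There is a bounded sequence of random variables $\Delta_t\ge0$, with $\langle\Delta\rangle=O(\kappa\epsilon\Lambda/x)$, such that*

$$P^*\ge\sum_r\alpha_r\Phi_r\beta_{t-r}-\Delta_t,\qquad P\le\sum_r\alpha_r\Phi_r+\Delta_t .$$

*Proof.* We take $\Delta_t$ to be the sum of the errors in four steps.

*Discarding extreme ages.* Agents with ages outside $[r_0,h]$ contribute at most $2\kappa\epsilon$ to $P$ in expectation. Discarding them can only lower $P^*$.

*Replacing $PRU$ by $\Phi_r$ in $P^*$.* Consider an agent of age $r$ using $S^*$. By (8) and Lemma 5,

$$\mathbb E(\Phi_r-PRU)^+=O(\kappa/x)\Big(\frac1{\eta r}+\epsilon\Big).$$

Summing with the weights $\alpha_r\le d$ gives $O(\kappa\epsilon\Lambda/x)$.

*Replacing $PRU$ by $\Phi_r$ in $P$.* For any agent $i$ of age $r\in[r_0,h]$,

$$(PRU-\Phi_r)^+\le\sum_{l=0}^{r-1}\frac{(Y_i(t-l)-\phi_{t-l})^+}{\max(r_0,l+1)} .$$

So the error is at most $\sum_{l=0}^{h-1}H_{t-l}/\max(r_0,l+1)$. By (9), its long-run average is $O(\kappa\epsilon\Lambda/x)$.

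*Replacing the numbers of agents.* Let $n_r^*$ be the number of agents of age $r$ that use $S^*$, and put

$$\Xi_r=\sum_{s=r_0}^r\big(n_s^*/N-\alpha_s\beta_{t-s}\big).$$

To bound this, let $I=[t-r+1,\,t-r_0+1]$. Let $C_u$ count the agents using $S^*$ that are alive in round $u$ and were born during $I$. The variables

$$\xi_u=C_u-(1-d)C_{u-1}-Nd\beta_{u-1}\mathbf 1\{u\in I\}$$

are martingale differences. Their conditional variances are at most $Nd$, because the slots are conditionally independent and each changes only at a birth. Since $N\Xi_r=\sum_{u\le t}(1-d)^{t-u}\xi_u$, we get $\mathbb E|\Xi_r|\le N^{-1/2}$.

Now $|\Phi_{r+1}-\Phi_r|\le\kappa/r$. Summation by parts therefore gives

$$\mathbb E\Big|\sum_r\big(n_r^*/N-\alpha_r\beta_{t-r}\big)\Phi_r\Big|=O(\kappa\Lambda N^{-1/2}).$$

The same argument, with $1$ in place of $\beta$, applies to the counts of all agents. □

Let $D=\sum_r\alpha_r\Phi_r$, which is at least $1/2$. Define the random transition matrix

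$$\Pi(t,t-r)=\alpha_r\Phi_r/D\qquad(r_0\le r\le h).$$

By Lemma 6, a parent uses $S^*$ with probability at least $\sum_s\Pi(t,s)\beta_s-2\Delta_t/D$. (If $P=0$, this bound is nonpositive.) Including mutation,

$$\beta_t\ge x+(1-2x)\sum_s\Pi(t,s)\beta_s-4\Delta_t .$$

In terms of the deficit $\theta_t=1/2-\beta_t$, this reads

$$\theta_t\le(1-2x)\sum_s\Pi(t,s)\,\theta_s+4\Delta_t.\tag{10}$$

This inequality leads to our second theorem.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let all utilities lie in $[1,\kappa]$, let $0<x\le1/2$, and suppose that $\epsilon=\eta+(c+d)/\eta+N^{-1/2}\le1/2$. In a tournament between $S^*$ and any informed strategy, with any initial assignment of the two strategies, the fraction $s_t$ of agents using $S^*$ satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E s_t\ \ge\ \frac12-\frac{C\kappa^2}{x^3}\,\epsilon\ln^2\frac1\epsilon .$$

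*Proof.* By taking $C$ large, we may assume that $\epsilon\le1/10$.

The matrix $\Pi$ may be correlated with the errors $\Delta$, so we use only bounds on $\Pi$ that hold surely. Its entries are at most $2\kappa d$. Its rows sum to one, so the entries of each power $\Pi^j$, $j\ge1$, obey the same bound. Also, $\Pi^j(t,s)$ vanishes unless $0<t-s\le jh$.

Iterating (10) $n$ times, for $t>(n+1)h$, gives

$$\theta_t\le(1-2x)^n+4\Delta_t+8\kappa d\sum_{j=1}^{n-1}(1-2x)^j\sum_{l=1}^{jh}\Delta_{t-l}.$$

Take long-run averages, and then let $n\to\infty$. Since $dh=O(\Lambda)$,

$$\langle\theta\rangle=O(\kappa\Lambda/x^2)\,\langle\Delta\rangle=O(\kappa^2\epsilon\Lambda^2/x^3)$$

as an upper bound. Finally, $\mathbb Es_{t+1}=(1-d)\mathbb Es_t+d\,\mathbb E\beta_t$. So the time averages of $\mathbb Es_t$ and $\mathbb E\beta_t$ differ by $o(1)$. □

No strategy can guarantee more than $1/2$. Against a copy of itself, from a symmetric random start, its expected share is exactly $1/2$.

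## Limits on Versatility

Theorem 1 assumes that some other agents use $S^*$. We first show that an assumption of this kind is needed. In this section $S$ is an ordinary strategy that may depend on $c$, $d$, $N$, and $m$, but not on the distributions.

**Proposition 1.** *Let $c=0$, and let all other agents use I1. For every $S$, there are an $m$ and a fixed distribution with at most two values for which $S$ earns at most $\frac{2}{3(1-w_1)}$ times the $EPU$ of the best ordinary strategy. If $S$ never observes, this holds in every population.*

*Proof.* Take $p$ small in terms of $d$, and let $m=\lceil1/p\rceil$.

In the first environment, all utilities equal 1. Let $\ell_r$ be the probability that $S$ innovates or observes at age $r$ there, and put $\bar\ell=\sum_rw_r\ell_r$. Then $S$ scores $1-\bar\ell$, while I1 scores $1-w_1$. If $\bar\ell\ge1/3$, we are done.

In the second environment, a move has utility $p^{-2}$ with probability $p$, and utility 1 otherwise. Couple the two games. The other agents make the same moves in both, and so does $S$ until it learns a large move. Each learning action of the first game meets a large move with probability at most $p$. By (1), the score of $S$ is at most

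$$1+p^{-1}\sum_j\ell_j\sum_{r>j}w_r\le1+\frac{\bar\ell(1-d)}{pd}.$$

Now consider an agent that innovates until it finds a large move. As $p\to0$, it scores at least

$$p^{-2}\sum_{r\le m}w_r\big(1-(1-p)^{r-1}\big)=(1-o(1))\frac{1-d}{2pd},$$

because $\sum_r(r-1)w_r=(1-d)/(2d)$. If $\bar\ell<1/3$, the ratio of the scores is at most $2/3+o(1)$, uniformly in $S$. This is below the stated bound for small $p$.

Neither comparison strategy observes, so the last claim follows too. □

Next we show that no other strategy, even one used by the whole population, improves on the square root.

**Proposition 2.** *There is an absolute constant $a_0>0$ with the following property. Let $c=d$ be sufficiently small, let $m\ge2/d$, and let every agent other than agent 2 use $S$. For every $N\ge2$ and $b\ge2$, there are time-varying distributions on $\{1,2\}$ and an ordinary strategy for agent 2 such that $U_2-U_1\ge a_0\sqrt d$.*

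*Proof.* Take $c_t=d$ in every round. First let all utilities equal 1, and let agent 2 use I1. With $\ell_r$ the probability that agent 1 learns at age $r$, we have $U_2-U_1=\sum_{r\ge2}w_r\ell_r$. Suppose that this is less than $a_0\sqrt d$.

Put $n=\lfloor1/d\rfloor$ and $T=\lceil600/\sqrt d\rceil$. For $r\le n$ we have $w_r\ge d(1-d)^{2n}/2\ge d/20$. Hence

$$\sum_{r=2}^n\ell_r\le20a_0/\sqrt d .$$

There are at least $n/(3T)$ disjoint windows of $T$ ages within $[n/2,n]$. So some window $[\tau,\tau+T)$ has $\sum\ell_r=O(a_0)$.

Now change the environment so that every redraw, from the round in which the two agents have age $\tau$, gives utility 2. From that age, let agent 2 innovate until it finds such a move, trying at most $n$ times, and then exploit its best move. No agent can collect more than 0 at age 1, more than 1 before age $\tau$, or more than 2 from then on. We compare both agents with this ceiling.

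Couple the two games. Agent 1 collects 1 throughout the window unless one of two things happens: it learns during the window in the first game, or a move it knew beforehand is redrawn during the window. These events have total probability at most

$$O(a_0)+dT\big(1+20a_0/\sqrt d\big),$$

which is at most $1/2$ when $a_0$ and $d$ are small. So agent 1 falls short of the ceiling by at least $Td/40\ge15\sqrt d$.

The $j$th try of agent 2 fails with probability $(1-d)^j$, independently of its earlier tries. So its expected number of tries is at most $\sum_{j\ge0}e^{-dj^2/2}\le2/\sqrt d$. Each try costs at most $2w_\tau\le6d$. All $n$ tries fail with probability at most $e^{-dn^2/2}\le\sqrt d$. So agent 2 falls short by at most $13\sqrt d$, and $U_2-U_1\ge2\sqrt d$. □

For the same environments, Theorem 1 with $x=1$ and $\eta=\sqrt\delta$ gives $U_2-U_1\le O(\sqrt d\ln^2(1/d))$.

## Example Computation

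Theorem 1 says that $S^*$ never does much worse than a trial-and-error learner. It can do far better. Consider a game that satisfies the theorem's hypotheses, with $\epsilon_1$ small and the following parameters:

- $c=0$ and $m\ge d^{-4}$;
- each move has utility 1 with probability $d^2$, and utility 0 otherwise.

An ordinary agent that never observes knows a useful move at age $r$ with probability at most $(r-1)d^2$. It therefore scores at most $d/2$, even if it knows the distribution.

For $S^*$, Chebyshev's inequality gives $\gamma\ge d^2/2$ except with probability at most $4d^2$. In that case (4) gives $M\sigma\ge2\ln(1/d)$. So $\Pr(Q)\ge1-5d^2$ at every age $r\ge2$. Lemma 3, the bound on $\Pr(B)$, and (6) then give $U_1=1-O(\epsilon_1)$.

Thus $S^*$ beats every ordinary trial-and-error strategy by a factor on the order of the expected lifespan, although it innovates at most once.

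## Related Work

Carr et al. (2009) is the closest work. The weights $w_r$ come from their formula for $EPU$. The return step of $S^*$ reflects their example in which a stale move is worth trying again. They also sketch an argument from $EPU$ to evolutionary success. In a later report, Carr et al. (2012) give algorithms for near-best responses and for seeking near-Nash equilibria in a specified environment, and study the resulting strategies experimentally. Our guarantees concern one strategy across all distributions and opponents, but they require slow change and a large population.

Rendell et al. (2010) found by simulation that strategies relying heavily on copying dominated the tournament. They attributed this to demonstrators filtering information by exploiting their best moves. Lemma 3 makes one form of that filtering quantitative. Rogers (1988), Enquist, Eriksson, and Ghirlanda (2007), and Nakayama, Hisakado, and Mori (2017) analyze equilibria in simpler models with restricted families of strategies.

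The rule "imitate if better" is classical. Schlag (1998) compares imitation rules across unknown bandit problems. Duersch, Oechssler, and Schipper (2012) characterize the symmetric two-player games in which imitation cannot be beaten by much. Lemma 5 is in the spirit of their result. Theorem 2 also accounts for costly observation, changing utilities, and reproduction in an age-structured population.

Celis, Krafft, and Vishnoi (2017) and Lazarsfeld and Alistarh (2023) prove that simple copying dynamics have low regret in bandit problems. Awerbuch and Kleinberg (2008) show that honest agents can learn together despite dishonest ones. Those results give additive guarantees for bounded rewards, and depend on the number of arms. Theorem 1 has a different benchmark, namely the best move that a rival could have learned. Its guarantee is multiplicative when the mean is constant, and it depends on neither the number of moves nor their range. Chakrabarti et al. (2008) and Slivkins and Upfal (2008) study the cost of tracking a changing environment alone.

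The backward exploration in Lemma 3 borrows from duality for interacting particle systems (Liggett 1985) and from the analysis of rumor spreading (Karp et al. 2000). Lemma 5 uses a standard count of upcrossings.

## Conclusion

When change and death are rare and the population is large, near-optimal play in Cultaptation needs neither lookahead nor an estimate of the distributions. Each agent contributes at most one innovation and an occasional second look at an old move, and imitation carries the best findings to everyone. Under the hypotheses of our theorems, this nearly matches any rival in utility and nearly ties or beats any opponent in a tournament. No strategy that learns alone has the first of these properties.

The results are asymptotic. Their constants give no useful bound at the original tournament's values $N=100$ and $d=0.02$, and we have not optimized the population size required by Theorem 1. We have also assumed accurate observation, as Carr et al. do. It remains open whether similar guarantees hold with noisy observation or rapid change, and how far the bound on the range of utilities in Theorem 2 can be relaxed.
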